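\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\AUC}{\operatorname{AUC}}
\newcommand{\inte}{\operatorname{int}}
\def\T{{\mathrm{\scriptscriptstyle T}}}

\title{Spurious Maxima and the Limits of Fisher Consistency\\ in Semi-supervised Logistic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider logistic learning from labeled data together with unlabeled data whose class proportion is unknown. Zhang \& Tan (2019) gave a Fisher consistent objective for this problem and an EM algorithm to maximize it. We ask whether their guarantee extends from global to local maximizers. We prove that population EM converges to the truth from every start if there is one feature, or if the labeled and unlabeled class proportions agree. In every other case it can fail. For any difference in proportions, we construct a correctly specified model with two features in which the true classifier has AUC near one, while EM is trapped among classifiers with AUC near zero. We then prove a sharp lower bound for all smooth Fisher consistent objectives: any such objective whose worst-case efficiency exceeds that of discarding the unlabeled data has spurious local maxima.
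\end{abstract}

\section{Introduction}

Supervised logistic regression has two useful properties. Its population objective is maximized at the truth, and it is concave, so that local search finds the maximizer. Zhang \& Tan (2019) extended the first property to semi-supervised learning. Their semi-supervised logistic regression (SLR) treats the class proportion in the unlabeled data as an unknown parameter. Its objective is Fisher consistent, and its maximizer is asymptotically at least as efficient as the supervised estimator.

The SLR objective is not concave, however, and it is maximized by an EM algorithm. One would therefore like a stronger form of Fisher consistency, in which every \emph{local} maximizer of the population objective gives the true classifier. This is a reasonable hope. There are only two mixture components, both have labeled samples, and a related nonconcave likelihood for noisy labels has a unique stationary point (Song et al.~2020).

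Our work makes three contributions, all for correctly specified models.
\begin{itemize}
\item[(i)] The stronger property holds, and population EM converges globally, if there is a single feature or if the labeled and unlabeled class proportions are equal.
\item[(ii)] With two features it fails under any difference in proportions and any positive fraction of unlabeled data. From every start in a prescribed compact set, EM can be trapped among classifiers that rank the classes in nearly reverse order.
\item[(iii)] A different objective cannot repair this while retaining any of the worst-case gain. Among smooth Fisher consistent objectives without spurious local maxima, the best worst-case efficiency is exactly that of supervised logistic regression.
\end{itemize}
All proofs are in the Supplement.

\section{Background: semi-supervised logistic regression and EM}

Three independent samples, of sizes $n_1,n_2,n_3$, are drawn from $G_0$, from $G_1$, and from $P_u=(1-\rho^*)G_0+\rho^*G_1$. They are the labeled negative, labeled positive and unlabeled data. Let $N=n_1+n_2+n_3$, and fix the fractions $\eta_j=n_j/N>0$. The labeled class proportion is $\rho^\ell=\eta_2/(\eta_1+\eta_2)$. The exponential tilt mixture model (Qin 1999; Tan 2009) assumes
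\[
\dd G_1=e^{h^*}\dd G_0,\qquad h^*(x)=\beta_0^*+\beta_1^{*\T}x,\quad x\in\RR^p .
\]
We call such a model \emph{regular} if $0<\rho^*<1$, $\beta_1^*\ne0$, and the support of $G_0$ is bounded and not contained in a hyperplane.

The parameter $(\rho,\beta)$ ranges over $\Theta=[0,1]\times\RR^{p+1}$. Write $h=\beta_0+\beta_1^\T x$, $\alpha=\eta_2+\eta_3\rho$ and $\alpha^*=\eta_2+\eta_3\rho^*$. Let $E_0,E_1,E_u$ and $E$ denote expectation under $G_0,G_1,P_u$ and the pooled law $P=(1-\alpha^*)G_0+\alpha^*G_1$. Up to a constant, the population SLR objective is
\begin{equation}\label{eq:kappa}
\kappa(\rho,\beta)=\eta_2E_1h+\eta_3E_u\log(1-\rho+\rho e^h)-E\log(1-\alpha+\alpha e^h).
\end{equation}
Zhang \& Tan (2019, Proposition 2) showed that $\kappa(\rho^*,\beta^*)-\kappa(\rho,\beta)$ is an expected Kullback--Leibler divergence between laws of the sample index given $x$. It is therefore nonnegative, and it can vanish only if $\beta=\beta^*$. We call a local maximizer \emph{spurious} if $\beta\ne\beta^*$.

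For $s\in[0,1]$, put
\[
\sigma_s(h)=\frac{se^h}{1-s+se^h},\qquad \varphi_s(h)=\frac{e^h-1}{1-s+se^h}.
\]
Then $\sigma_s=s+s(1-s)\varphi_s$ and $\varphi_s-\varphi_\alpha=(\alpha-s)\varphi_s\varphi_\alpha$. Without penalties, the profile and direct EM algorithms of Zhang \& Tan coincide. Their population version is the map $T(\rho,\beta)=(\rho',\beta')$ defined by
\begin{equation}\label{eq:EM}
\rho'=E_u\sigma_\rho(h),\qquad E\{\sigma_{\alpha'}(h')z\}=\eta_2E_1z+\eta_3E_u\{\sigma_\rho(h)z\},
\end{equation}
where $z=(1,x^\T)^\T$ and primes mark updated values. The sample version uses the three empirical laws and their pooled law. We record some elementary facts.

\begin{lemma}\label{lem:basic}
In a regular model the following hold.

(i) $T$ is continuous on $\Theta$ with bounded range, and $\kappa(T\theta)>\kappa(\theta)$ unless $T\theta=\theta$.

(ii) A point with $0<\rho<1$ is stationary for $\kappa$ if and only if it is fixed by $T$.

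(iii) With $C(\rho)=(1-\rho)\eta_2(1-\alpha^*)+\rho\eta_1\alpha^*>0$,
\begin{gather}
E\varphi_{\alpha'}(h')=0,\qquad \rho'-\rho=\rho(1-\rho)E_u\varphi_\rho(h),\label{eq:rho}\\
\cov\{\sigma_{\alpha'}(h'),x\}=C(\rho')(E_1x-E_0x)+\eta_3\cov_u\{\sigma_\rho(h),x\}.\label{eq:cov}
\end{gather}
The identities in (iii) do not require the tilt assumption.
\end{lemma}

\section{Theory}

\subsection{Global convergence of EM}

\begin{proposition}\label{prop:global}
Suppose that the model is regular and that $p=1$ or $\rho^*=\rho^\ell$. Then $(\rho^*,\beta^*)$ is the only stationary point of $\kappa$ with $0<\rho<1$, and population EM converges to it from every start with $0<\rho<1$.
\end{proposition}

No condition on the shape or separation of the classes is needed. The case $\rho^*=\rho^\ell$ is also one in which SLR has the same asymptotic variance for $\beta_1$ as supervised logistic regression (Tian et al.~2023). We next show that the guarantee is lost as soon as the proportions differ.

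\subsection{Failure under any difference in class proportions}

Let $\AUC(\beta)$ be the probability that $h$ is larger at a draw from $G_1$ than at an independent draw from $G_0$, with ties counted as one half. Interchanging the classes if necessary, we take $\rho^*<\rho^\ell$.

\begin{proposition}\label{prop:trap}
Fix any $\eta_1,\eta_2,\eta_3>0$ with sum one, any $\rho^*\in(0,\rho^\ell)$, any $\varepsilon\in(0,1/2)$, and any compact set $\mathcal K\subset(0,1)\times\RR^3$. There are a regular model with this $\rho^*$ and with finite support in $[-1,1]^2$, and a compact set $\mathcal R\subset(0,\varepsilon)\times\RR^3$, with the following properties.

(i) $\AUC(\beta^*)>1-\varepsilon$, whereas $\AUC(\beta)<\varepsilon$ for every $(\rho,\beta)\in\mathcal R$.

(ii) $T(\mathcal R)\subset\inte\mathcal R$, and $T^t(\mathcal K)\subset\inte\mathcal R$ for some $t$. The objective has a local maximizer in $\inte\mathcal R$.

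(iii) Almost surely, (ii) holds for the sample objective and the sample EM map for all large $N$.
\end{proposition}

Appending independent random signs as further features preserves the spurious fixed point. The two propositions thus give a dichotomy: \emph{population EM is globally convergent in all regular models with given $(p,\eta,\rho^*)$ if and only if $p=1$ or $\rho^*=\rho^\ell$.}

The trap consists of two errors that sustain each other. A rare group, almost entirely positive, lies far out along the informative feature. When $\rho$ is much too small, this group has more unlabeled members than its labeled positives can account for. The fit explains the excess as negatives and keeps the linear predictor of the group bounded. The informative feature then has almost no effect on the rest of the population. What remains is a misspecified problem in the other feature, and that problem keeps $\rho$ small.

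The vector $\beta^*$ is large in this example, but that alone does not cause the failure. With the same $G_0$ and $G_1$ and with $\rho^*=\rho^\ell$, EM succeeds from every start. Because $\eta_3$ is arbitrary, giving the unlabeled data a smaller positive weight does not restore the guarantee.

\subsection{A sharp lower bound for all objectives}

We now allow any \emph{objective} $m=(m_1,m_2,m_3)$, where each $m_j(\rho,h)$ is twice continuously differentiable on $[0,1]\times\RR$ and may depend on $\eta$. An observation $x$ in sample $j$ contributes $m_j\{\rho,h(x)\}$, so that the population version is
\[
J(\rho,\beta)=\eta_1E_0m_1(\rho,h)+\eta_2E_1m_2(\rho,h)+\eta_3E_um_3(\rho,h).
\]
Call $m$ \emph{Fisher consistent} if, in every regular model, $(\rho^*,\beta^*)$ maximizes $J$ on $\Theta$ and every global maximizer has $\beta=\beta^*$. SLR is an example. So is supervised logistic regression, for which $m=(\log(1-\sigma_{\rho^\ell}),\log\sigma_{\rho^\ell},0)$.

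We measure efficiency on a small class of problems, which only weakens the hypothesis of the lower bound. Call a regular model \emph{symmetric} if $p=2$, $h^*$ depends only on $x_1$, and $G_0$ is invariant under $x_2\mapsto-x_2$. The coefficient of $x_2$ then decouples from the other parameters in both the Hessian and the score covariance. Its sandwich asymptotic variance is
\begin{equation}\label{eq:sandwich}
v_m=\frac{E_0\{x_2^2\,V_m(\rho^*,h^*)\}}{[E_0\{x_2^2\,\Gamma_m(\rho^*,h^*)\}]^2},\qquad
V_m=\sum_{j=1}^3\pi_j\dot m_j^2,\quad \Gamma_m=-\sum_{j=1}^3\pi_j\ddot m_j .
\end{equation}
Here dots denote derivatives in $h$, and $(\pi_1,\pi_2,\pi_3)=(\eta_1,\,\eta_2e^h,\,\eta_3(1-\rho+\rho e^h))$. We set $v_m=\infty$ if the denominator vanishes. The \emph{worst-case efficiency} of $m$ is
\[
\eff(m)=\inf\, v_{\mathrm{SLR}}/v_m ,
\]
where the infimum is over $(G_0,\beta^*)$ from symmetric models and over all $\rho^*\in[0,1]$ in \eqref{eq:sandwich}. Thus SLR has worst-case efficiency one. Put
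\[
\tau=\frac{\min(n_1,n_2)}{\min(n_1,n_2)+n_3}.
\]

\begin{proposition}\label{prop:lower}
(i) Let $m$ be Fisher consistent with $\eff(m)>\tau$. For every $\varepsilon\in(0,1/2)$, there is a regular model with $p=2$ and finite support in which $\AUC(\beta^*)>1-\varepsilon$ and $J$ has a spurious local maximizer in $\Theta$ with $\AUC(\beta)<\varepsilon$.

(ii) Supervised logistic regression has no spurious local maximizer in any regular model, and its worst-case efficiency equals $\tau$.
\end{proposition}

For example, take 50 labels per class and 900 unlabeled points. Every Fisher consistent objective free of spurious maxima then has a worst-case variance ratio to SLR of at least 19, and ignoring the unlabeled data attains 19. The bound applies in particular to all Fisher consistent objectives that are concave in $(\rho,\beta)$.

The worst case arises when a class is rare in the unlabeled population, as in case--control studies of a rare disease. The proposition does not exclude gains in other models. Its spurious maximizer has $\rho\in\{0,1\}$, whereas that of Proposition~\ref{prop:trap} is interior.

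\section{Related work}

{\bf Exponential tilt mixtures.} Qin (1999) established the existence of a consistent local maximizer, and Zhang \& Tan (2019) identified the global one. Tian et al.~(2023) refined the variance comparisons. Quan et al.~(2024) proved semiparametric efficiency of the maximum likelihood estimator, and suggested multiple starts for their iterative algorithm. To our knowledge, neither global convergence nor the existence of spurious population maxima was known in this model.

{\bf Local maxima and EM.} Global convergence is known for balanced mixtures of two Gaussians with known covariance (Xu et al.~2016; Daskalakis et al.~2017). Jin et al.~(2016) found bad population maxima with three components. Proposition~\ref{prop:trap} uses two components and allows any fraction below one of the data to be labeled. Inputs on widely separated scales were used to create local optima by Auer et al.~(1996). Our passage from fixed points to convergence is the standard argument of Wu (1983).

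{\bf Noisy labels and unknown proportions.} With known noise rates, Song et al.~(2020) showed that the noisy-label logistic likelihood has, with high probability, a unique stationary point in a given large ball; see also Mei et al.~(2018). They also quantified the efficiency lost by one convex surrogate. In that setting, efficiency is compatible with the absence of spurious maxima. Proposition~\ref{prop:lower} shows that with an unknown proportion the two conflict for every objective in our class. The sensitivity of estimated proportions to misspecification is well known (Hastie \& Fithian 2013; Garg et al.~2020). Our constructions make it operate inside a correctly specified model.

\section{Conclusion}

Fisher consistency of SLR extends to global convergence of EM exactly when there is one feature or no difference in class proportions. No smooth Fisher consistent objective removes spurious maxima while improving on the worst-case efficiency of supervised learning. Our examples are extreme, and we make no claim about how often such traps occur in practice. The results also do not rule out procedures that start from consistent estimates of both $\rho$ and $\beta$, and they give a reason to prefer such procedures.

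\section*{References}
\small

Auer, P., Herbster, M. \& Warmuth, M.K. (1996) Exponentially many local minima for single neurons. \textit{Advances in Neural Information Processing Systems 8}.

Daskalakis, C., Tzamos, C. \& Zampetakis, M. (2017) Ten steps of EM suffice for mixtures of two Gaussians. \textit{Conference on Learning Theory}.

Garg, S., Wu, Y., Balakrishnan, S. \& Lipton, Z.C. (2020) A unified view of label shift estimation. \textit{Advances in Neural Information Processing Systems 33}.

Hastie, T. \& Fithian, W. (2013) Inference from presence-only data; the ongoing controversy. \textit{Ecography}, 36, 864--867.

Jameson, G.J.O. (2006) Counting zeros of generalised polynomials: Descartes' rule of signs and Laguerre's extensions. \textit{Mathematical Gazette}, 90, 223--234.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M.J. \& Jordan, M.I. (2016) Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. \textit{Advances in Neural Information Processing Systems 29}.

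Mei, S., Bai, Y. \& Montanari, A. (2018) The landscape of empirical risk for nonconvex losses. \textit{Annals of Statistics}, 46, 2747--2774.

Qin, J. (1999) Empirical likelihood ratio based confidence intervals for mixture proportions. \textit{Annals of Statistics}, 27, 1368--1384.

Quan, Z., Lin, Y., Chen, K. \& Yu, W. (2024) Efficient semi-supervised inference for logistic regression under case-control studies. arXiv:2402.15365.

Song, H., Dai, R., Raskutti, G. \& Barber, R.F. (2020) Convex and non-convex approaches for statistical inference with class-conditional noisy labels. \textit{Journal of Machine Learning Research}, 21.

Tan, Z. (2009) A note on profile likelihood for exponential tilt mixture models. \textit{Biometrika}, 96, 229--236.

Tian, Y., Zhang, X. \& Tan, Z. (2023) On semi-supervised estimation using exponential tilt mixture models. arXiv:2311.08504.

Wu, C.F.J. (1983) On the convergence properties of the EM algorithm. \textit{Annals of Statistics}, 11, 95--103.

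Xu, J., Hsu, D. \& Maleki, A. (2016) Global analysis of expectation maximization for mixtures of two Gaussians. \textit{Advances in Neural Information Processing Systems 29}.

Zhang, X. \& Tan, Z. (2019) Semi-supervised logistic learning based on exponential tilt mixture models. arXiv:1906.07882.

\normalsize
\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{A construction with a hidden feature}\label{sec:hide}

Propositions~\ref{prop:trap} and \ref{prop:lower} use the same device. A \emph{base design} is a finite set $\Omega$ with two strictly positive probability vectors $H_0,H_1$ and a nonconstant feature $x_1:\Omega\to\RR$. It need not satisfy a tilt model. Given $\xi\in(0,1/2)$ and $L>1$, add a point $\bar\omega$ with $x_1(\bar\omega)=0$, and put
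\[
G_0=(1-\xi e^{-L})H_0+\xi e^{-L}\mathbf 1_{\bar\omega},\qquad
G_1=(1-\xi)H_1+\xi\mathbf 1_{\bar\omega},\qquad
x_2=\frac1L\log\frac{\dd G_1}{\dd G_0}.
\]
Then $x_2(\bar\omega)=1$, and $x_2=O(1/L)$ on $\Omega$. For large $L$, the laws of $(x_1,x_2)$ form a regular model with $h^*=Lx_2$. We use coordinates $(\rho,\beta_0,b,k)$ in which
\[
h=\beta_0+bx_1+(k-\beta_0)x_2,\qquad\text{so that } k=h(\bar\omega).
\]

Each of our base designs has two points $\omega_0,\omega_1$ such that, with $\delta=\varepsilon/10$,
\begin{equation}\label{eq:bulk}
H_0(\omega_0)\ge1-4\delta,\qquad H_1(\omega_1)\ge1-4\delta,\qquad x_1(\omega_0)>x_1(\omega_1).
\end{equation}
If $\xi<\delta$, then $G_0(\omega_0)G_1(\omega_1)>1-\varepsilon$ and $h^*(\omega_0)<0<h^*(\omega_1)$. On any fixed compact parameter set with $b>0$, we have $h(\omega_0)>h(\omega_1)$ once $L$ is large. On that set, therefore,
\begin{equation}\label{eq:auc}
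\AUC(\beta)<\varepsilon,\qquad \AUC(\beta^*)>1-\varepsilon .
\end{equation}

\section{Technical details}

\subsection{Proof of Lemma~\ref{lem:basic}}

The second equation in \eqref{eq:EM} is the score equation of a logistic regression under $P$, with linear predictor $h'+\logit\alpha'$ and response
\[
y=\eta_2\frac{\dd G_1}{\dd P}+\eta_3\sigma_\rho(h)\frac{\dd P_u}{\dd P}\in\Big[\eta_2\frac{\dd G_1}{\dd P},\ 1-\eta_1\frac{\dd G_0}{\dd P}\Big].
\]
The response is bounded away from $0$ and $1$, uniformly on $\Theta$. The logistic loss is strictly convex, equals $\log2$ at zero, and satisfies
\begin{equation}\label{eq:coercive}
\log(1+e^u)-yu\ge\min(y,1-y)|u|.
\end{equation}
Hence $T$ is well defined, bounded and continuous.

By Jensen's inequality, $\kappa(\tilde\rho,\tilde\beta)-\kappa(\rho,\beta)\ge Q(\tilde\rho,\tilde\beta)-Q(\rho,\beta)$, where $\tilde u=\tilde h+\logit\tilde\alpha$, $0\log0=0$, and
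\begin{align*}
Q(\tilde\rho,\tilde\beta)={}&E\{y\tilde u-\log(1+e^{\tilde u})\}\\
&+\eta_3\{\rho'\log\tilde\rho+(1-\rho')\log(1-\tilde\rho)\}-\{\alpha'\log\tilde\alpha+(1-\alpha')\log(1-\tilde\alpha)\}.
\end{align*}
Strict concavity of $s(1-s)$ gives $\alpha(1-\alpha)>\eta_3\rho(1-\rho)$ for every $\rho$. It follows that the derivative of the second line has the sign of $\rho'-\tilde\rho$. Thus $(\rho',\beta')$ is the unique maximizer of $Q$, which proves (i). For (ii), note that
\[
\partial_\rho\kappa=\eta_3(E_u\varphi_\rho-E\varphi_\alpha),\qquad
\partial_{\beta_0}\kappa=\eta_3\rho(1-\rho)E_u\varphi_\rho-\alpha(1-\alpha)E\varphi_\alpha .
\]
Both vanish exactly when $E_u\varphi_\rho=E\varphi_\alpha=0$, and $\partial_\beta\kappa=0$ is the second fixed-point equation. Finally, \eqref{eq:rho} follows from the first equation and the intercept equation in \eqref{eq:EM}, and \eqref{eq:cov} follows by centering the slope equations. \qed

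\subsection{Proof of Proposition~\ref{prop:global}}

Write $D=E_u\varphi_\rho(h)$. It suffices to prove two claims:
\begin{itemize}
\item[(a)] the only fixed point with $0<\rho<1$ is $(\rho^*,\beta^*)$;
\item[(b)] $D>0$ at a fixed point with $\rho=0$, and $D<0$ at one with $\rho=1$.
\end{itemize}
Indeed, $\kappa(0,\cdot)$ and $\kappa(1,\cdot)$ are strictly concave, so (a) leaves at most three fixed points. By Lemma~\ref{lem:basic}(i), each orbit is bounded and its limit points are fixed. Its increments therefore tend to zero, and it converges. By (b) and \eqref{eq:rho}, an orbit with $0<\rho<1$ cannot converge to the boundary.

Every fixed point has $E\varphi_\alpha(h)=0$ and $\partial_\beta\kappa=0$. It also has $\beta_1\ne0$. Otherwise \eqref{eq:cov} would give $E_1x=E_0x$, whereas $E_1h^*>E_0h^*$.

{\bf Equal proportions.} Here $P_u=P$, so at a fixed point $D=(\alpha-\rho)E(\varphi_\rho\varphi_\alpha)$. The expectation is positive, and $\alpha-\rho=(1-\eta_3)(\rho^\ell-\rho)$. This gives (b), and shows that $\rho=\rho^\ell$ at an interior fixed point. Since $\kappa(\rho^\ell,\cdot)$ is strictly concave, (a) follows.

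{\bf One feature.} At a fixed point, use $h$ as the coordinate on the real line. Put $r=e^h$, so that $e^{h^*}=\lambda r^\nu$ with $\lambda>0$ and $\nu\ne0$. Let $f_0=1/(1-\alpha+\alpha r)$ and $f_1=rf_0$, and define $f_0^*,f_1^*$ in the same way from $(\alpha^*,h^*)$. All four are probability densities with respect to $P$. With $\sigma=\sigma_\rho(h)$, define the residual functions
\[
a=\eta_1(f_0-f_0^*),\qquad b=\eta_2(f_1^*-f_1),\qquad g=\sigma a+(1-\sigma)b .
\]
The fitted and true pooled densities both equal one. Hence $a-b=\eta_3\{\dd P_u/\dd P-(1-\rho)f_0-\rho f_1\}$, and it follows that $\partial_\beta\kappa=E(gz)$ and $\eta_3D=E\{\varphi_\rho(a-b)\}$. Using $a-g=(1-\sigma)(a-b)$, we obtain
\begin{equation}\label{eq:orth}
Ea=Eb=Eg=E(hg)=0,\qquad E\{r(a-g)\}=\eta_3(1-\rho)D .
\end{equation}
Put $d=\alpha^*-\alpha$. Clearing denominators shows that $a,b,g$ have the signs of
\[
\hat a=-d-\alpha r+\alpha^*\lambda r^\nu,\qquad
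\hat b=(1-\alpha)\lambda r^{\nu-1}-(1-\alpha^*)-d\lambda r^\nu,\qquad
\hat g=\rho\eta_1\hat a+(1-\rho)\eta_2\hat b .
\]

The function $g$ has at least two real zeros. Otherwise, for some $c$, either $g$ or $(h-c)g$ would have one strict sign away from $c$. This contradicts \eqref{eq:orth}, because $P$ is not a point mass. We also use Descartes' rule: a nonzero linear combination of real powers of $r$ has no more positive zeros than there are sign changes in its coefficients, ordered by exponent (Jameson 2006).

To prove (a), let $0<\rho<1$, so that $D=0$. If $d=0$, then $g$ has the sign of $h^*-h$, and $E\{g(h^*-h)\}=0$ gives $h=h^*$. Suppose that $d\ne0$.

If $\nu<0$, the exponents of $\hat g$ are $\nu-1<\nu<0<1$. The first coefficient is positive and the last is negative. The second is positive if $d<0$, and the third is negative if $d>0$. There is only one sign change, a contradiction. If $\nu=1$, then $\hat g$ is affine in $r$ and so vanishes identically. Then $Ea=E(ra)=0$, hence $E(a\hat a)=0$ and $\hat a\equiv0$, contradicting $d\ne0$.

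There remains $\nu>0$ with $\nu\ne1$. Interchanging the classes preserves $\nu$ and changes the sign of $d$, so assume $d(\nu-1)>0$. If $d>0$ and $\nu>1$, two properties hold.
\begin{itemize}
\item $\hat a$ has the sign of $h-h_0$ for some $h_0$. It increases for $h\ge h_0$, because its derivative exceeds $\hat a+d$.
\item $\hat b$ is negative for large $|h|$. It first increases and then decreases, because its derivative is $\lambda r^{\nu-1}\{(\nu-1)(1-\alpha)-\nu dr\}$.
\end{itemize}
If $d<0$ and $\nu<1$, the same calculations give these properties for $-\hat a$ and $-\hat b$. In that case replace $a,b,g$ and their hatted versions by their negatives, which preserves \eqref{eq:orth}. Since $Eb=0$, the function $b$ has two zeros $h_1<h_2$. It is positive between them and negative outside. We obtain a contradiction by finding a function $\Phi$ with $E\Phi=0$ that is positive except possibly at $h_0$.

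\emph{Case $h_0\ge h_1$.} Let $\ell$ be the affine function of $h$ that agrees at $h_1$ and $h_2$ with the increasing, strictly convex function $1/(1-\sigma)$. Then $(1-\sigma)\ell-1$ has the sign of $b$. Also $\ell$ is increasing and $\ell(h_0)>0$. Hence $\sigma\ell-c$ has the sign of $a$, where $c$ is the value of $\sigma\ell$ at $h_0$. Take
\[
\Phi=g\ell-b-ca=b\{(1-\sigma)\ell-1\}+a(\sigma\ell-c).
\]

\emph{Case $h_0<h_1$.} The function $\hat g$ is negative on $(-\infty,h_0]$, increasing on $[h_0,h_1]$ and positive on $[h_1,h_2]$. Let $h_3\in(h_0,h_1)$ be its zero. Put $q=e^h-e^{h_0}$, let $\ell$ be the affine function that agrees with $q$ at $h_3$ and $h_2$, and take
\[
\Phi=q(a-g)+g\ell=qa+g(\ell-q).
\]
For $h\le h_2$ we have $g(\ell-q)\ge0$, and $qa>0$ except at $h_0$. For $h>h_2$ we have $b<0<a$, so $g<a$, and also $0<\ell<q$. Hence $g(q-\ell)<aq$. This proves (a).

For (b), let $\rho=0$. Then $g=b$ and $d>0$. Since $\hat b$ has two zeros, Descartes' rule forces $\nu>1$, so the two properties above hold. The first gives $E(ra)=E\{(r-e^{h_0})a\}>0$. With $\ell$ the affine function that agrees with $e^h$ at $h_1$ and $h_2$, the second gives $E(rb)=E\{(r-\ell)b\}\le0$. Thus $D>0$ by \eqref{eq:orth}. The case $\rho=1$ follows by interchanging the classes. \qed

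\subsection{Proof of Proposition~\ref{prop:trap}}

Fix $0<\rho_+<\min(\varepsilon,\eta_2\eta_3\rho^*/8)$, and note that $\Delta=\alpha^*-\rho^*>0$. Let $A$ be a large integer and $M=A^2$. We use the following base design, writing $x$ for $x_1$ in Steps 1--4.
\begin{center}
\begin{tabular}{c|cccc}
 & $\omega_0$ & $\omega_1$ & $\omega_2$ & tail points, $i=1,\dots,M$\\\hline
$x$ & $1$ & $-1$ & $A$ & $\pm2^i$\\
$H_0$ & remainder & $\delta$ & $\delta$ & $\delta2^{-i-1}$ each\\
$H_1$ & $\delta$ & remainder & $2\delta$ & $\delta2^{-i-1}$ each
\end{tabular}
\end{center}
It satisfies \eqref{eq:bulk}. Call $\{\omega_0,\omega_1,\omega_2\}$ the core. Steps 1--4 concern the EM map $S$ of this design, acting on $(\rho,\beta_0,b)$, with expectations formed from $H_0$ and $H_1$. In particular, $d=E_1x-E_0x\ge\delta A-2$. The constants $K,K_0,c>0$ depend only on $(\eta,\rho^*,\delta,\rho_+)$, and $K$ may change between occurrences. Splitting the sum at $2^i|b|=1$ gives
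\begin{equation}\label{eq:dyadic}
\sum_{i\ge1}2^{-i}\min(1,4^ib^2)\le4|b| .
\end{equation}

{\bf Step 1: bounds after one iteration.} On the tail, the response $y$ lies in $[\eta_2,1-\eta_1]$. By \eqref{eq:coercive}, every point in the range of $S$ satisfies
\[
\min(\eta_1,\eta_2)\,\delta\sum_{i=1}^M2^{-i}\max(|\beta_0+\logit\alpha|,\,2^i|b|)\le\log2 .
\]
Together with \eqref{eq:rho}, this shows that $S$ maps $(0,1)\times\RR^2$ into
\[
\mathcal N=\{0<\rho<1,\ |\beta_0|\le K_0,\ |b|\le K_0/A^2,\ E\varphi_\alpha(h)=0\}.
\]
We work on $\mathcal N$. The function $\varphi_\alpha$ and its first two derivatives are bounded uniformly in $\alpha\in[\eta_2,1-\eta_1]$. Pairing opposite tail points and using \eqref{eq:dyadic} gives $|E\varphi_\alpha(h)-\varphi_\alpha(\beta_0)|\le KA|b|$. Consequently,
\begin{equation}\label{eq:small}
|\beta_0|\le KA|b|,\qquad h^2\le K|b|\ \text{ on the core},\qquad E_u\min(1,h^2)\le K|b| .
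\end{equation}

{\bf Step 2: the slope becomes positive.} For every $s\in(0,1)$, and under either $P$ or $P_u$, the covariance of $\sigma_s(h)$ and $x$ is within $K$ of
\begin{equation}\label{eq:tailsum}
\frac\delta2\sum_{i=1}^M\{\sigma_s(\beta_0+2^ib)-\sigma_s(\beta_0-2^ib)\}.
\end{equation}
To see this, put $\psi=\sigma_s(h)-\sigma_s(\beta_0)$. The tail contributes \eqref{eq:tailsum} to the mean of $\psi x$, and the core contributes at most $A^2|b|$ in absolute value. The means of $x$ and $\psi$ are at most $A$ and $KA|b|$ in absolute value, again by pairing. These bounds are uniform in $s$, because $\sigma_s$ is a translate of the logistic function.

Let $u_i=2^i|b|$. The $i$th term in braces has the sign of $b$ and absolute value at most $\min(1,u_i)$. For $s=\alpha$, its absolute value is at least $1-Ke^{-u_i}$. Both $\sum_{u_i\le1}u_i$ and $\sum_{u_i>1}e^{-u_i}$ are at most $2$. Put $Z=\cov\{\sigma_\alpha(h),x\}$, which has the sign of $b$. It follows that $\cov_u\{\sigma_\rho(h),x\}\ge Z-K$ if $b<0$. If $b\ge0$, this covariance is nonnegative. For large $A$, \eqref{eq:cov} now gives
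\[
Z'\ge cA+\min(Z,0).
\]
Since $Z$ is bounded on $\mathcal N$, we have $Z\ge cA$ from some iteration on, uniformly over starts. For $b>0$, \eqref{eq:tailsum} also gives $Z\le K+2^Mb$. Thus, for large $A$, $Z\ge cA$ implies
\[
b>b_-:=2^{-M-1}cA .
\]
All orbits therefore enter $\mathcal N_+=\mathcal N\cap\{b\ge b_-\}$ in a bounded number of steps, and $b'>b_-$ on $\mathcal N_+$.

{\bf Step 3: large proportions decrease.} On $\mathcal N_+$, for $s\in[\rho_+,1)$,
\[
E_u\varphi_s(h)=(\alpha-s)E_u(\varphi_s\varphi_\alpha)-\Delta(E_1-E_0)\varphi_\alpha(h).
\]
The first term is nonpositive if $s\ge\alpha$. Otherwise $s\in[\rho_+,1-\eta_1]$, and the term is at most $Kb$ by \eqref{eq:small}. The tail cancels in $E_1-E_0$, and $\varphi_\alpha(h)=h+O(h^2)$. Hence $(E_1-E_0)\varphi_\alpha(h)\ge(d-K)b$. For large $A$,
\begin{equation}\label{eq:down}
E_u\varphi_s(h)\le(K-\Delta d)b\le-b_-\qquad(\rho_+\le s<1).
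\end{equation}

{\bf Step 4: very small proportions increase.} On $\mathcal N_+$ and for large $A$, the value of $h$ at $x=2^M$ is at least $2^{M-1}b$. Apply $e^h-1\ge h+h^3/6$ at that point, and $e^h-1\ge h$ elsewhere. For large $A$,
\[
E_u\varphi_0(h)\ge-KAb+\frac{\delta}{96}(2^Mb)^2b\ge\Big(\frac{\delta c^2A^2}{384}-KA\Big)b\ge2b_- .
\]
Now fix $A$. Since $h$ is bounded on $\mathcal N_+$, there is $\rho_-\in(0,\rho_+)$ such that
\begin{equation}\label{eq:up}
E_u\varphi_s(h)\ge b_-\qquad(0<s\le\rho_-).
\end{equation}
The function $s\mapsto E_u\sigma_s(h)=s+s(1-s)E_u\varphi_s(h)$ is increasing. By \eqref{eq:down} and \eqref{eq:up}, on $\mathcal N_+$ we have $\rho'<\rho_+$ whenever $\rho\le\rho_+$, and $\rho'>\rho_-$ whenever $\rho\ge\rho_-$. Outside $[\rho_-,\rho_+]$, the proportion moves toward this interval by at least $\rho(1-\rho)b_-$. Hence every compact set of starts is carried in finitely many steps into the compact invariant set
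\[
\mathcal A=\mathcal N_+\cap\{\rho_-\le\rho\le\rho_+\}.
\]

{\bf Step 5: the informative feature stays hidden.} Apply the construction of Section~\ref{sec:hide}. On a finite set, a logistic regression fit depends continuously on its weights, design and responses, provided that the weights are positive, the design has full rank and the responses lie in $(0,1)$. As $L\to\infty$ with $\xi$ fixed, the M-step therefore converges to separate fits on $\Omega$ and on $\bar\omega$. Letting next $\xi\to0$, the map $T$ converges locally uniformly on $(0,1)\times\RR^3$ to the continuous map
\[
T_0(\rho,\beta_0,b,k)=(S(\rho,\beta_0,b),k'),\qquad \sigma_{\alpha'}(k')=\{\eta_2+\eta_3\rho^*\sigma_\rho(k)\}/\alpha^* .
\]
In terms of $v=e^{-k}$, the last update is
\[
v'=\frac{\alpha'}{1-\alpha'}\cdot\frac{\eta_3\rho^*(1-\rho)v}{\alpha^*\rho+\eta_2(1-\rho)v}<v_+:=\frac1{\eta_1\eta_2}.
\]
If $\rho\le\rho_+$, then
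\[
v'\ge\frac{\eta_2\eta_3\rho^*v}{2(\rho_++v)}\ge2\min(v,\rho_+).
\]
Thus some iterate of $T_0$ carries any given compact set into $\bar{\mathcal A}=\mathcal A\times\{\rho_+\le v\le v_+\}$. Moreover, $T_0$ maps $\bar{\mathcal A}$ into the open set $\{b>b_-,\ \rho_-<\rho<\rho_+,\ \rho_+<v<v_+\}$. The same is true of a sufficiently small compact neighborhood $\mathcal R$ of $\bar{\mathcal A}$, which we take inside $\{0<\rho<\varepsilon,\ b>0\}$. Since $S$ has range in $\mathcal N$, we get $T_0(\mathcal R)\subset\bar{\mathcal A}\subset\inte\mathcal R$.

Divide $x_1$ by $2^M$, which only reparameterizes EM, and interpret $\mathcal K$ in the new coordinates. For some $t$, both $T_0(\mathcal R)$ and $T_0^t(\mathcal K)$ are compact subsets of $\inte\mathcal R$. These inclusions persist under small locally uniform perturbations of the map. They therefore hold for $T$ if $\xi$ is small and then $L$ is large. Part (i) follows from \eqref{eq:auc}. By Lemma~\ref{lem:basic}(i), a maximizer of $\kappa$ on $\mathcal R$ is fixed by $T$, and hence lies in $\inte\mathcal R$. This proves (ii).

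Finally, the empirical frequencies converge almost surely, so the sample EM map converges locally uniformly to $T$. The ascent argument of Lemma~\ref{lem:basic} applies to it unchanged, and (iii) follows in the same way. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

By symmetry assume $\eta_1\le\eta_2$, so that $\tau=\eta_1/(\eta_1+\eta_3)$. Write $r=e^h$. Direct differentiation shows that $V_m=\Gamma_m$ for SLR and for supervised logistic regression. The respective values are
\[
I=\frac{\alpha(1-\alpha)r}{1-\alpha+\alpha r}-\frac{\eta_3\rho(1-\rho)r}{1-\rho+\rho r},\qquad
I_\ell=\Big(\frac1{\eta_1}+\frac1{\eta_2r}\Big)^{-1}.
\]
Given $h\in\RR$, take a finitely supported symmetric model in which $h^*=x_1$ has an atom at $h$, with $x_2=\pm1$ on that atom and $x_2=0$ elsewhere. If $\eff(m)>0$, then \eqref{eq:sandwich} gives
\begin{equation}\label{eq:pointwise}
\Gamma_m\ne0,\qquad \Gamma_m^2\ge\eff(m)\,V_mI\qquad\text{on }[0,1]\times\RR .
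\end{equation}

{\bf Part (ii).} The supervised objective is free of $\rho$ and strictly concave in $\beta$. Also,
\[
I\le\Big(\frac1{1-\alpha}+\frac1{\alpha r}\Big)^{-1}\le\Big(\frac1{\eta_1+\eta_3}+\frac1{(\eta_2+\eta_3)r}\Big)^{-1}\le I_\ell/\tau .
\]
Hence its worst-case efficiency is at least $\tau$. At $\rho=0$, we have $I\to\eta_1+\eta_3$ and $I_\ell\to\eta_1$ as $h\to\infty$. Equality follows from \eqref{eq:pointwise}.

We prove part (i) in four steps.

{\bf Step 1: consequences of Fisher consistency.} Take $p=1$ with two support points, at which $h^*$ has arbitrary values $h_-<0<h_+$. Their $G_0$-masses are proportional to $e^{h_+}-1$ and $1-e^{h_-}$. The two fitted values of $h$ can be varied freely. The first and second order conditions for a maximum give
\begin{equation}\label{eq:FC}
\sum_j\pi_j\dot m_j=0,\qquad \sum_j\pi_j\,\partial_\rho m_j=c(\rho)(r-1),\qquad \Gamma_m\ge0,
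\end{equation}
for some function $c(\rho)$. By continuity these hold on $[0,1]\times\RR$. Differentiating the first identity in $h$ gives $\Gamma_m(0,h)=rB(h)$, where $B(h)=\eta_2\dot m_2(0,h)$. By \eqref{eq:pointwise} and \eqref{eq:FC}, $B>0$.

{\bf Step 2: efficiency requires weight on the unlabeled data.} Define
\[
w(h)=-\eta_3\dot m_3(0,h)/\{rB(h)\}.
\]
At $\rho=0$, \eqref{eq:FC} gives $\eta_1\dot m_1=-rB(1-w)$, so $V_m\ge(rB)^2(1-w)^2/\eta_1$. By \eqref{eq:pointwise}, $(1-w)^2\le\eta_1/\{\eff(m)I(0,h)\}$. Therefore
\begin{equation}\label{eq:w}
\liminf_{h\to\infty}w(h)\ge1-\sqrt{\tau/\eff(m)}>0 .
\end{equation}

{\bf Step 3: a base design with a boundary maximum.} Put
\[
F_0=\eta_1m_1+\eta_3(1-\rho^*)m_3,\qquad F_1=\eta_2m_2+\eta_3\rho^*m_3 .
\]
The objective of a base design is $J_0(\rho,\beta_0,b)=\int F_0\,\dd H_0+\int F_1\,\dd H_1$, with $h=\beta_0+bx$ and $x=x_1$. For now let $\rho^*=0$. At $\rho=0$ we have $\dot F_1=B$ and $\dot F_0=-rB$.

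Let $U_i(h)=\partial_\rho F_i(0,h)$ and $c=c(0)$. The second identity in \eqref{eq:FC}, and the $\rho$-derivative of the first, read
\[
U_0+rU_1=c(r-1),\qquad \dot U_0+r\dot U_1+\eta_3(r-1)\dot m_3(0,h)=0 .
\]
Differentiate the former in $h$ and subtract the latter. This gives
\[
U_1=c+U,\qquad U_0=-c-rU,\qquad\text{where } U=-(r-1)wB .
\]
The gradient of $J_0$ at $(\rho,\beta_0,b)=(0,0,1)$ is therefore
\begin{equation}\label{eq:grad}
\int\big(U(x),\,B(x),\,xB(x)\big)\,(\dd H_1-e^x\dd H_0).
\end{equation}
By \eqref{eq:w}, $|U/B|$ grows at least exponentially, so $U$, $B$ and $xB$ are linearly independent. Hence there is a finitely supported signed measure $\mu$ with $\int(U,B,xB)\,\dd\mu=(-1,0,0)$.

Let $\Omega\subset\RR$ be a finite set containing $-1$, $0$, $1$ and the support of $\mu$. Choose a positive probability vector $H$ on $\Omega$ with $\int e^x\dd H=1$ and $H(0)>1-\delta$. For small $s>0$, obtain $H_0$ from $H$ by moving mass between $0$ and $1$ so that $\int e^x\dd H_0=1-s\mu(\RR)$, and put $H_1=e^xH_0+s\mu$. Both are positive probability vectors with mass exceeding $1-\delta$ at zero. The gradient \eqref{eq:grad} equals $(-s,0,0)$. The Hessian in $(\beta_0,b)$ is close to $-\int e^xB(x)zz^\T\dd H$, and so is negative definite.

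Fix such an $s$. There is then a closed disc $\mathcal B\subset\{b>0\}$ centered at $(0,1)$ such that
\begin{equation}\label{eq:strict}
\partial_\rho J_0<0\ \text{ on }\{0\}\times\mathcal B,\qquad J_0(0,0,1)>\max_{\partial\mathcal B}J_0(0,\cdot).
\end{equation}
Split the atom at zero into two points $\omega_0,\omega_1$ with $H_0(\omega_1)=H_1(\omega_0)=\delta$, and set $x(\omega_0)=\zeta$ and $x(\omega_1)=-\zeta$. For all sufficiently small $\zeta>0$ and $\rho^*>0$, \eqref{eq:strict} still holds, and so does \eqref{eq:bulk}.

{\bf Step 4: the informative feature stays hidden.} Fix such $\zeta$ and $\rho^*$, with also $\rho^*w(0)<1$. The derivative
\[
\dot F_1(0,k)=B(k)\{1-\rho^*e^kw(k)\}
\]
is positive at $k=0$. By \eqref{eq:w}, it is negative at some $k_1>0$. The maximum of $F_1(0,\cdot)$ on $[0,k_1]$ thus exceeds both endpoint values.

Apply the construction of Section~\ref{sec:hide}. As $L\to\infty$, the objective $J$ converges locally uniformly, together with its $\rho$-derivative, to
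\[
\Big\{J_0(\rho,\beta_0,b)-\xi\int F_1\,\dd H_1\Big\}+\xi F_1(\rho,k).
\]
Let $\mathcal C=\mathcal B\times[0,k_1]$. Fix $\xi<\delta$ so small that the expression in braces satisfies \eqref{eq:strict} and the whole limit has negative $\rho$-derivative on $\{0\}\times\mathcal C$. At $\rho=0$ the limit is a function of $(\beta_0,b)$ plus a function of $k$. Its maximum over $\mathcal C$ therefore strictly exceeds its maximum over $\partial\mathcal C$.

Both strict inequalities persist for $J$ when $L$ is large. Thus $J(0,\cdot)$ attains its maximum over $\mathcal C$ at an interior point $\beta^\dagger$. For $(\rho,\beta)\in\Theta$ near $(0,\beta^\dagger)$,
\[
J(\rho,\beta)\le J(0,\beta)\le J(0,\beta^\dagger).
\]
Hence $(0,\beta^\dagger)$ is a local maximizer. By \eqref{eq:auc}, $\AUC(\beta^\dagger)<\varepsilon$ and $\AUC(\beta^*)>1-\varepsilon$, so it is spurious. \qed

\end{document}
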